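\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper, margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{hyp}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pfam}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epst}{\tilde{\varepsilon}}
\newcommand{\SNR}{\mathrm{SNR}_n}

\title{On the delta method and the percentile bootstrap for ratios of
expectations: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
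\maketitle

\begin{abstract}
\noindent
Inference on a ratio of expectations is delicate when the denominator is
small. Derumigny, Girard and Guyonvarch (2019) let the denominator vanish as
the sample grows. They extend the delta method to three regimes and show that
the percentile bootstrap is consistent in the first. We give short proofs of
both theorems. For the delta method, we compute exactly the quotient of each
approximation by the estimation error. For the bootstrap, we note that coverage
depends on the bootstrap distribution function at a single point, where the
ratio can be replaced by a scalar mean. The main tool is Lyapunov's central
limit theorem, whose hypothesis replaces the stronger moment conditions of the
original statements. The same algebra yields the finite-sample intervals of
these authors in a few lines.
\end{abstract}

\section{Introduction}

Ratios of expectations arise whenever an average is taken over a subgroup. If
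$A$ is an outcome and $Y$ indicates membership of the subgroup, then
$\E[A\mid Y=1]=\E[AY]/\,\E[Y]$. The denominator is small when the subgroup is
rare, and asymptotics under a fixed distribution can then be a poor guide.

\medskip

Following the weak instrument literature \cite{SS}, Derumigny, Girard and
Guyonvarch \cite{DGG} let the distribution change with the sample size. Their
main asymptotic result has two parts. Theorem~3.1 of \cite{DGG} gives an
equivalent of the estimation error $\that_n-\theta_n$ when the signal-to-noise
ratio of the denominator tends to infinity, to a positive constant, or to zero.
Theorem~3.3 of \cite{DGG} shows that Efron's percentile interval has the
correct limiting coverage in the first of these regimes. Our aim is to prove
both parts more simply. The original proofs are the only ones we know of.

\medskip

The first part asserts an almost sure equivalence on a suitable probability
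space. In \cite{DGG}, that space comes from Skorokhod's representation theorem,
and each regime has its own asymptotic expansion. We start instead by dividing
the proposed equivalent by the error. The quotient is explicit and tends to~$1$
in probability. One uniform random variable then provides the coupling. Neither
an expansion nor a representation theorem is needed.

\medskip

The saving is larger for the second part. The original proof identifies the
whole bootstrap law of the ratio. It combines a strong law for arrays
\cite{Gut}, a bivariate conditional central limit theorem, two applications of
a lemma of B\"ucher and Kojadinovic \cite{BK}, Skorokhod's theorem in dimension
nine, the first part, and a case distinction to find the rate of convergence.
Yet coverage depends only on how often the bootstrapped ratio falls below the
true value~$\theta_n$. For a positive denominator, this happens exactly when
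the bootstrapped mean of $X-\theta_nY$ is negative. We therefore need neither a
limit law nor a rate for the ratio. This argument also replaces the bounded
moments of order $4+\delta$ required in \cite{DGG} by Lyapunov's condition.

\medskip

The ingredients are classical. Passing from a ratio to $X-\theta Y$ is the
device of Geary \cite{Geary} and Fieller \cite{Fieller}, and Hinkley
\cite{Hinkley} bounds the resulting error by the probability of a negative
denominator. Hwang \cite{Hwang} and von Luxburg and Franz \cite{vLF} combine
this device with resampling to build other confidence sets, whereas we use it
to analyze the ordinary percentile interval. Kasy \cite[Section~5.2]{Kasy}
factors the remainder of the delta method for a ratio exactly, and his formula
amounts to our identity for the first regime. The bootstrap of a scalar mean
goes back to \cite{BF,Singh}, and to \cite{Mammen} for triangular arrays. We
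prove the little that we need of it. Finally, coupling through a common uniform
variable is an idea borrowed from a standard proof of Skorokhod's theorem
\cite[Theorem~6.7]{Billingsley}.

\medskip

Section~\ref{sec:framework} sets out the assumptions.
Section~\ref{sec:asymptotic} states the two theorems and compares them with
those of \cite{DGG}. Section~\ref{sec:finite} treats finite samples, and
Section~\ref{sec:conclusion} sums up. Complete proofs are in
Appendix~\ref{app:proofs}. They use no result of \cite{DGG}.

\section{Framework}
\label{sec:framework}

A bar denotes an average over the $n$ observations, and limits are taken as
$n\to\infty$.

\begin{hyp}
\label{hyp:basic}
For each $n\geq1$, the pairs $(X_{i,n},Y_{i,n})$, $i=1,\dots,n$, are i.i.d.\
and square integrable, with a law that may depend on~$n$, and
$\E[Y_{1,n}]>0$.
\end{hyp}

The parameter is $\theta_n:=\E[X_{1,n}]/\,\E[Y_{1,n}]$ and its estimator is
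$\that_n:=\ov X_n/\,\ov Y_n$. As in \cite{DGG}, a quotient by zero is
undefined. Confidence intervals are undefined when $\ov Y_n=0$, which counts as
a failure to cover.

\begin{hyp}
\label{hyp:lyapunov}
There are positive numbers $\gamma_{X,n}$ and $\gamma_{Y,n}$ such that the
vectors
\[
D_{i,n}:=\big(\gamma_{X,n}(X_{i,n}-\E[X_{1,n}]),\
\gamma_{Y,n}(Y_{i,n}-\E[Y_{1,n}])\big)'
\]
satisfy (i) $\Var[D_{1,n}]\to V$ for a positive definite matrix~$V$, and
(ii) $\E\|D_{1,n}\|^3=o(\sqrt n)$.
\end{hyp}

Condition (i) is that of \cite{DGG}. Condition (ii) follows from the moment
hypothesis of either of their theorems, since both make $\E\|D_{1,n}\|^3$
bounded. We do not need their additional hypotheses that the sample denominator
and the bootstrapped denominator vanish with probability tending to~$0$.

\medskip

We write the normalized signals and noises as
\[
a_n:=\sqrt n\,\gamma_{X,n}\E[X_{1,n}],\qquad
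b_n:=\sqrt n\,\gamma_{Y,n}\E[Y_{1,n}],\qquad
(g_n,h_n)':=\sqrt n\,\ov D_n,
\]
and we set $\kappa_n:=\sqrt n\,\gamma_{Y,n}/\gamma_{X,n}$. The signal-to-noise
ratio of \cite{DGG} is $\SNR=b_n/V_{2,2}^{1/2}$. Nothing is assumed about the
sequence~$a_n$.

\begin{example}[Rare subgroups]
Let $Y_{1,n}$ be Bernoulli with parameter $p_n$, where $p_n\to0$ and
$np_n\to\infty$. Let $X_{1,n}=A_{1,n}Y_{1,n}$, where the law of $A_{1,n}$ given
$Y_{1,n}=1$ is fixed, is not a point mass, and has a finite third absolute
moment. Take $\gamma_{X,n}=\gamma_{Y,n}=p_n^{-1/2}$. Then $V$ is the
second-moment matrix of $(A_{1,n},1)$ under that law, and
$\E\|D_{1,n}\|^3=O(p_n^{-1/2})$. Hence Assumption~\ref{hyp:lyapunov} holds,
with $b_n=\sqrt{np_n}\to\infty$. Bounded moment conditions exclude this case,
because $\E[(\gamma_{Y,n}Y_{1,n})^3]=p_n^{-1/2}$.
\end{example}

\section{Asymptotic results for sequences of models}
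\label{sec:asymptotic}

\subsection{The delta method in the three regimes}

The quantity to be approximated is
\[
S_n:=\sqrt n\,(\that_n-\theta_n)
=\kappa_n\left(\frac{a_n+g_n}{b_n+h_n}-\frac{a_n}{b_n}\right).
\]
Following \cite{DGG}, call $S_n$ and $T_n$ \emph{equivalent in distribution} if
some probability space carries variables $\tilde S_n$ and $\tilde T_n$,
$n\geq1$, with the respective laws of $S_n$ and $T_n$, such that
$\tilde S_n\sim\tilde T_n$ almost surely. Here ``undefined'' is treated as an
extra value, which almost surely must occur for only finitely many~$n$. The
next result is proved in Section~\ref{proof:delta}.

\begin{thm}
\label{thm:delta}
Let Assumptions~\ref{hyp:basic} and~\ref{hyp:lyapunov} hold.
\begin{enumerate}
\item If $b_n\to+\infty$, then $S_n$ is equivalent in distribution to
\[
T_{1,n}:=\kappa_n\left(\frac{g_n}{b_n}-\frac{a_nh_n}{b_n^2}\right).
\]
\item If $b_n\to C\in(0,+\infty)$, then $S_n$ is equivalent in distribution to
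\[
T_{2,n}:=\kappa_n\left(\frac{a_n+g_n}{C+h_n}-\frac{a_n}{C}\right).
\]
\item If $b_n\to0$, then $S_n$ is equivalent in distribution to
\[
T_{3,n}:=\kappa_n\left(\frac{g_n}{h_n}-\frac{a_n}{b_n}\right).
\]
\end{enumerate}
\end{thm}

Substituting the definitions of Section~\ref{sec:framework} gives exactly the
three expressions in Theorem~3.1 of \cite{DGG}.

\begin{rem}[The constant in the second regime]
We define $C$ as $\lim b_n$, as does Theorem~B.1 of \cite{DGG}, which is the
restatement proved there. The main text of \cite{DGG} has $C=\lim\SNR$. The two
agree under the normalization $V_{2,2}=1$, which can always be arranged by
rescaling $\gamma_{Y,n}$. Otherwise $\lim b_n$ is the correct constant.

For instance, take independent $X_{1,n}\sim\Nc(0,1)$ and
$Y_{1,n}\sim\Nc(n^{-1/2},1)$, with $\gamma_{X,n}=1$ and $\gamma_{Y,n}=2$. Then
$b_n=2$ and $\SNR=1$. For every $n$, $S_n/\sqrt n$ and $T_{2,n}/\sqrt n$ have
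the laws of $N_1/(1+N_2)$ and $N_1/(C/2+N_2)$, with $N_1,N_2$ independent
standard Gaussians. By Slutsky's lemma, equivalence forces these two laws to be
equal. This requires $C=2$, since the density of $N_1/(c+N_2)$ at~$0$ is
$\E|c+N_2|/\sqrt{2\pi}$, which is strictly increasing in $c>0$.
\end{rem}

\subsection{Consistency of the percentile bootstrap}

Draw $n$ pairs with replacement from the sample. A star marks quantities
computed from these pairs, and $\Prob^*$ denotes probability conditional on the
sample. Let $F_n^*$ be the distribution function of
$\that_n^*:=\ov X_n^*/\,\ov Y_n^*$ under $\Prob^*$, where $\that_n^*$ is given
an arbitrary real value if $\ov Y_n^*=0$.\footnote{One may instead discard such
resamples. This changes $F_n^*$ by at most $\Prob^*(\ov Y_n^*=0)$, which the
proof shows to be negligible.} For $\tau\in(0,1)$, let $q_\tau$ be any
$\tau$-quantile of $F_n^*$, so that
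\begin{equation}
\label{eq:quantile}
F_n^*(q_\tau-)\leq\tau\leq F_n^*(q_\tau).
\end{equation}
The percentile interval is
$C_{n,\alpha}^{boot}:=[q_{\alpha/2},\,q_{1-\alpha/2}]$. The following result
contains Theorem~3.3 of \cite{DGG}. Its proof, in Section~\ref{proof:boot},
does not use Theorem~\ref{thm:delta}.

\begin{thm}
\label{thm:boot}
Let Assumptions~\ref{hyp:basic} and~\ref{hyp:lyapunov} hold, and suppose that
$b_n\to+\infty$. Then, for every $\alpha\in(0,1)$,
\[
\Prob\big(\theta_n\in C_{n,\alpha}^{boot}\big)\to1-\alpha .
\]
\end{thm}

\section{Nonasymptotic intervals and the bound on their level}
\label{sec:finite}

The partial impossibility result of \cite{DGG} also has a short proof, given in
Section~\ref{proof:finite}. Fix $n$ and positive constants $l$, $u_X$, $u_Y$
with $l^2\leq u_Y$. Let $\Pfam$ be the class of laws for which
$\E[Y_{1,n}]\geq l$, $\E[X_{1,n}^2]\leq u_X$ and $\E[Y_{1,n}^2]\leq u_Y$. Set
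\[
\ov\alpha_n:=\frac{2(u_Y-l^2)}{nl^2},\qquad
\underline\alpha_n:=\Big(1-\frac{l^2}{u_Y}\Big)^n .
\]

\begin{thm}
\label{thm:finite}
\begin{enumerate}
\item Let $\eps>0$ and $\epst\in(0,1)$, and put
\[
t:=\frac{\eps+\epst\sqrt{u_X}}{(1-\epst)\,l}
=\frac1l\left(\frac{(\sqrt{u_X}+\eps)\,\epst}{1-\epst}+\eps\right).
\]
Under every law in $\Pfam$,
\[
\Prob\big(\theta_n\in[\,\that_n\pm t\,]\big)\geq
1-\frac{u_X}{n\eps^2}-\frac{u_Y-l^2}{n\epst^2l^2}.
\]
For $\alpha>\ov\alpha_n$, the choices $\eps^2=2u_X/(n\alpha)$ and
$\epst^2=\ov\alpha_n/\alpha$ thus give coverage $1-\alpha$
over~$\Pfam$.\footnote{If $u_Y=l^2$, then $Y_{1,n}$ is constant. The statement
and its proof then hold with $\epst=0$ and the last term omitted.}
\item Some law in $\Pfam$ has $\Prob(\ov Y_n=0)=\underline\alpha_n$. Hence no
confidence set that is undefined when $\ov Y_n=0$ has coverage above
$1-\underline\alpha_n$ over~$\Pfam$.
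\end{enumerate}
\end{thm}

The first part implies Theorem~4.2 of \cite{DGG}, whose half-width has
$(1-\epst)^2$ where our second expression for $t$ has $1-\epst$. The second
part gives their Proposition~5.1 and Theorem~5.2.

\section{Conclusion}
\label{sec:conclusion}

Our arguments rest on the identity
$\that_n-\theta_n=(\ov X_n-\theta_n\ov Y_n)/\,\ov Y_n$. Its numerator cancels,
exactly or asymptotically, when the error is compared with its equivalents. The
sign of its bootstrapped numerator determines the coverage of the percentile
interval. Working with this identity directly removes most of the machinery
from the proofs and weakens their hypotheses.

\appendix

\section{Proofs of the results in Sections~\ref{sec:asymptotic}
and~\ref{sec:finite}}
\label{app:proofs}

We drop the index $n$ where no confusion can arise. Besides elementary
inequalities and the usual rules for stochastic convergence, we use two
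textbook theorems \cite[Proposition~2.27 and Lemma~2.11]{vdV}. Both also apply
along subsequences.
\begin{itemize}
\item \emph{Lyapunov's theorem.} For each $n$, let
$\xi_{1,n},\dots,\xi_{n,n}$ be i.i.d.\ centered vectors in $\R^d$. If
$\Var[\xi_{1,n}]\to\Sigma$ and $\E\|\xi_{1,n}\|^3=o(\sqrt n)$, then
$\sqrt n\,\ov\xi_n$ converges in distribution to $\Nc(0,\Sigma)$.
\item \emph{P\'olya's theorem.} If laws on $\R$ converge weakly to a law
without atoms, then their distribution functions converge uniformly. Hence the
probabilities of intervals converge uniformly over all intervals.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:delta}}
\label{proof:delta}

The following lemma, proved in Section~\ref{proof:coupling}, reduces the
theorem to a convergence in probability.

\begin{lemma}
\label{lem:coupling}
If $T_n/S_n$ is defined with probability tending to~$1$ and converges to~$1$ in
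probability, then $S_n$ and $T_n$ are equivalent in distribution.
\end{lemma}

Over common denominators,
\[
S=\kappa\,\frac{bg-ah}{b(b+h)},\quad
T_1=\kappa\,\frac{bg-ah}{b^2},\quad
T_2=\kappa\,\frac{Cg-ah}{C(C+h)},\quad
T_3=\kappa\,\frac{bg-ah}{bh}.
\]
Put $r:=g/h$, with $r:=0$ if $h=0$. Whenever $h$, $h+b$, $r-a/b$ and (in the
second regime) $h+C$ are nonzero,
\begin{equation}
\label{eq:quotients}
\begin{gathered}
\frac{T_1}{S}=1+\frac hb,\qquad\qquad \frac{T_3}{S}=1+\frac bh,\\[4pt]
\frac{T_2}{S}=\frac bC\left(1+\frac{b-C}{h+C}\right)
\left(1+\frac{C-b}{b}\cdot\frac{r}{r-a/b}\right).
\end{gathered}
\end{equation}

By Lyapunov's theorem, $(g,h)$ converges in distribution to $\Nc(0,V)$, which
gives no mass to any line. So $h$ and $r$ converge in distribution to laws
without atoms, and both are $O_P(1)$. The limiting distribution functions are
uniformly continuous, so P\'olya's theorem gives
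\[
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{x\in\R}\
\big\{\Prob(|h-x|\leq\delta)+\Prob(|r-x|\leq\delta)\big\}=0 .
\]
Thus the four quantities listed above are nonzero with probability tending
to~$1$, and their reciprocals are $O_P(1)$. It follows from
\eqref{eq:quotients} that, in probability, $T_1/S\to1$ if $b\to\infty$,
$T_2/S\to1$ if $b\to C$, and $T_3/S\to1$ if $b\to0$.
Lemma~\ref{lem:coupling} finishes the proof. \hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:coupling}}
\label{proof:coupling}

Choose $\eps_n\to0$ slowly enough that the event
$A_n:=\{|T_n/S_n-1|\leq\eps_n\}$ has probability tending to~$1$. Let $U$ be
uniform on $(0,1)$. Given $U$, draw the pairs $(\tilde S_n,\tilde T_n)$
independently, from the law of $(S_n,T_n)$ conditional on $A_n$ if
$U\leq\Prob(A_n)$, and conditional on the complement of $A_n$ otherwise. Then
$(\tilde S_n,\tilde T_n)$ has the law of $(S_n,T_n)$. Since $U<1$, we have
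$U\leq\Prob(A_n)$ for all large~$n$. Hence, almost surely,
$|\tilde T_n/\tilde S_n-1|\leq\eps_n$ for all large~$n$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:boot}}
\label{proof:boot}

Let $Z_i:=X_i-\theta Y_i$. This variable is centered and equals $v'D_i$, where
$v:=(1/\gamma_X,\,-\theta/\gamma_Y)'$. By Assumption~\ref{hyp:lyapunov}(i),
there is a constant $\lambda>0$ such that $\Var[Z_1]\geq\lambda\|v\|^2$ for all
large~$n$. The standardized variables $W_i:=Z_i/\,\Var[Z_1]^{1/2}$ therefore
satisfy $|W_i|\leq\|D_i\|/\sqrt\lambda$, and
\[
L_n:=\E|W_1|^3/\sqrt n\to0 .
\]
By Lyapunov's theorem, $G:=\sqrt n\,\ov W$ converges in distribution to
$\Nc(0,1)$, whose distribution function we denote by~$\Phi$. The next lemma,
proved in Section~\ref{proof:mean}, says the same of
$G^*:=\sqrt n\,(\ov W^*-\ov W)$ given the sample.

\begin{lemma}
\label{lem:mean}
Let $\Delta_n$ be the supremum of $|\Prob^*(G^*\in I)-\Nc(0,1)(I)|$ over all
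intervals~$I$. Then $\Delta_n\to0$ in probability.
\end{lemma}

Unconditionally, $\ov Y^*$ has mean $\E[Y_1]$, and its variance is at most
$2\Var[Y_1]/n$ by the law of total variance. By Chebyshev's inequality,
$\pi_n:=\Prob^*(\ov Y^*\leq0)$ satisfies
\[
\E[\pi_n]\leq\frac{2\,\Var[Y_1]}{n\,\E[Y_1]^2}
=\frac{2\,\Var[\gamma_YY_1]}{b^2}\to0 .
\]
The same bound holds for $\Prob(\ov Y=0)$, so we may ignore the event on which
the interval is undefined.

When $\ov Y^*>0$, the difference $\that^*-\theta=\ov Z^*/\,\ov Y^*$ has the
sign of $\sqrt n\,\ov W^*=G^*+G$. Hence $F^*(\theta)$ and $F^*(\theta-)$ both
lie within $\pi_n+\Delta_n=o_P(1)$ of $\Phi(-G)$. They therefore converge
jointly in distribution to $(U,U)$, with $U$ uniform on $(0,1)$.
By~\eqref{eq:quantile},
\begin{align*}
\big\{\alpha/2<F^*(\theta)<1-\alpha/2\big\}
&\subset\big\{q_{\alpha/2}\leq\theta\leq q_{1-\alpha/2}\big\}\\
&\subset\big\{\alpha/2\leq F^*(\theta),\ F^*(\theta-)\leq1-\alpha/2\big\}.
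\end{align*}
The probabilities of the first and last events both tend to $1-\alpha$.
\hfill$\Box$

\subsubsection{Proof of Lemma~\ref{lem:mean}}
\label{proof:mean}

Under $\Prob^*$, the variables $W_i^*-\ov W$ are i.i.d.\ and centered. Their
variance is $s_n^2:=\ov{W^2}-G^2/n$, and their third absolute moment $\rho_n$
is at most $8\,\ov{|W|^3}$. Thus $\E[\rho_n]/\sqrt n\leq8L_n$. Splitting each
$W_i^2$ according to whether $|W_i|\leq\sqrt n$ gives
\begin{align*}
\E\big|\ov{W^2}-1\big|
&\leq\Big(\tfrac1n\,\E\big[W_1^4\,\ind\{|W_1|\leq\sqrt n\}\big]\Big)^{1/2}
+2\,\E\big[W_1^2\,\ind\{|W_1|>\sqrt n\}\big]\\
&\leq\sqrt{L_n}+2L_n .
\end{align*}
So $(s_n^2,\,\rho_n/\sqrt n)\to(1,0)$ in probability.

Realize the samples for all $n$ on one probability space. Every subsequence has
a further subsequence along which this convergence is almost sure. Along it,
for almost every realization of the samples, the theorems of Lyapunov and
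P\'olya apply under $\Prob^*$ and give $\Delta_n\to0$. Hence $\Delta_n\to0$ in
probability. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{proof:finite}

By Chebyshev's inequality, outside an event of probability at most
$u_X/(n\eps^2)+(u_Y-l^2)/(n\epst^2l^2)$, we have both
$|\ov X-\E[X_1]|\leq\eps$ and $|\ov Y-\E[Y_1]|\leq\epst\,\E[Y_1]$. In that case
$\ov Y\geq(1-\epst)\,l>0$, and
\[
|\that-\theta|
=\frac{\big|(\ov X-\E[X_1])-\theta\,(\ov Y-\E[Y_1])\big|}{\ov Y}
\leq\frac{\eps+\epst\,|\E[X_1]|}{(1-\epst)\,l}\leq t .
\]

For the second part, take $X_1=0$, and let $Y_1$ equal $u_Y/l$ with probability
$l^2/u_Y$ and $0$ otherwise. (This law of $Y_1$ is the limit of the three-point
laws used in \cite{DGG}.) Then $\E[Y_1]=l$, $\E[Y_1^2]=u_Y$ and
$\Prob(\ov Y=0)=\underline\alpha_n$. \hfill$\Box$

\end{document}
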